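# A DICHOTOMY FOR CARDINALITY CONSTRAINED ORBITOPES WITH SORTED OR LINEAR REPRESENTATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary $(m\times n)$-matrices up to column permutations, where the number of ones in row $t$ must lie in a prescribed set $K_t$. Choosing one matrix per orbit and taking the convex hull gives a cardinality constrained orbitope. We call a row *wild* if $K_t$ is neither $\{0,\dots,n\}$ nor a subset of $\{0,1,n-1,n\}$. If no row is wild, a suitable lexicographic order yields an extended formulation of size $\mathcal O(mn^3)$. If at least $n^c$ rows are wild, where $c$ is an absolute constant, we prove that the extension complexity is $2^{\Omega(n/\log n)}$ for two classes of representatives: those obtained by sorting the columns by an arbitrary total order, and those that are the unique maximizers of an arbitrary linear function on their orbits. For these two classes, this answers in the negative a question of Kaibel and Pfetsch on covering orbitopes.

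## 1. Introduction

In many binary programs, the variables form an $(m\times n)$-matrix whose columns stand for interchangeable objects such as colors or machines. A polyhedral way to handle this symmetry is to select one matrix from each orbit and to use inequalities that are valid for the convex hull of the selected matrices. Sorting the columns lexicographically leads to the *full orbitope*, which has an extended formulation of size $\mathcal O(mn^3)$, see Kaibel and Loos [9]. Stronger inequalities are obtained by including constraints of the program. For at most or exactly one 1-entry per row, Kaibel and Pfetsch [11] found complete linear descriptions, and Faenza and Kaibel [3] gave extended formulations of linear size.

Other row constraints behave differently. The lexicographic orbitope is NP-hard if each row has at least one 1-entry, and also if each row has at most $k\ge2$ of them, see Kaibel et al. [10] and Loos [13]. To get around this, Hojny [8] combines cardinality constraints with a single permutation at a time. The resulting constrained symresacks have compact extended formulations for all cardinality bounds, but they do not capture the interaction of different permutations.

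These hardness results concern particular constraints and one particular choice of representatives. In their closing remarks, Kaibel and Pfetsch [11] raised the question whether other representatives might remove the difficulties with covering orbitopes. The choice can indeed matter: in Example 11, it changes the extension complexity from superpolynomial to polynomial. We therefore ask which row constraints can be handled efficiently together with the entire symmetric group if the representatives may be chosen to suit the constraints.

**Contribution and Outline.** We answer this question for representatives that are *sorted*, i.e., defined by any total order on the columns, or *linear*, i.e., defined by any linear function with unique maximizers (Section 2). Suppose first that each row is unconstrained or only permits sums in $\{0,1,n-1,n\}$. Then a small extension of the dynamic program of Kaibel and Loos gives a compact formulation (Section 3). Our main result is the converse. If sufficiently many rows, a fixed polynomial in $n$, carry any other cardinality constraint, then every sorted or linear orbitope has among its faces the stable set polytopes of all graphs with at most $n/600$ edges and no isolated nodes.

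The proof first builds stable set polytopes from pairs of almost identical columns, regardless of how the columns of a pair are compared (Section 4). We then locate such pairs for sorted representatives (Section 5) and for linear representatives (Section 6). This gives unconditional lower bounds for linear and semidefinite extended formulations, as well as hardness of optimization (Section 7). Representatives that are neither sorted nor linear are not covered, and we return to them in Section 8.

Alternatives to the lexicographic order have also been studied in constraint programming, see Narodytska and Walsh [16] and Anders et al. [1]. Their negative results concern the recognition of representatives for more complicated groups. In our setting, representatives can be computed by sorting or by solving an assignment problem, and the difficulty lies in their convex hull.

## 2. Cardinality Constrained Orbitopes

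We write $[n]:=\{1,\dots,n\}$. Unit vectors are denoted by $e_t$, and the characteristic vector of a set $S$ by $\chi(S)$. The *extension complexity* of a polytope is the least number of inequalities needed to describe a polyhedron that projects affinely onto it. The *stable set polytope* $\operatorname{STAB}(G)$ is the convex hull of the characteristic vectors of the stable sets of a graph $G$.

**Definition 1.** Let $K_1,\dots,K_m$ be non-empty subsets of $\{0,\dots,n\}$. A matrix $X\in\{0,1\}^{m\times n}$ is *feasible* if $\sum_j X_{tj}\in K_t$ for all $t\in[m]$. A *system of representatives* is a set $T$ that consists of exactly one matrix from each orbit of feasible matrices under column permutations. Its *orbitope* is $\mathrm O(T):=\operatorname{conv}(T)$. The system is

- *sorted* if there is a total order on $\{0,1\}^m$ such that the columns of each $X\in T$ are non-increasing;
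- *linear* if there is $W\in\mathbb R^{m\times n}$ such that each $X\in T$ is the unique maximizer of $\sum_{t,j}W_{tj}X_{tj}$ in its orbit.

Every constraint on a single row that is invariant under column permutations has the above form.

**Example 2.** The lexicographic order, Gray code orders, and orders that first compare column sums give sorted systems. Lexicographic maximality w.r.t. any ordering of the $mn$ entries gives a linear system. So does successively maximizing several linear functions, provided that one matrix per orbit remains.

**Definition 3.** Row $t$ is *free* if $K_t=\{0,\dots,n\}$. Otherwise, it is *thin* if $K_t\subseteq\{0,1,n-1,n\}$, and *wild* if not.

For $n\ge4$, packing and partitioning rows are thin. Covering rows are wild, and so are rows with at most, exactly, or at least $k$ ones for $2\le k\le n-2$.

**Theorem 4.** *Suppose that no row is wild. Let $T$ be given by sorting the columns lexicographically, where thin rows are compared before free rows. Then $\mathrm O(T)$ has extension complexity $\mathcal O(mn^3)$, and linear optimization over $\mathrm O(T)$ is possible in polynomial time.*

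**Theorem 5.** *There is an absolute constant $c$ with the following property. Suppose that at least $n^c$ rows are wild and that $T$ is sorted or linear. Let $G$ be a graph without isolated nodes that has $q$ edges, $1\le q\le n/600$. Then $\operatorname{STAB}(G)$ is affinely isomorphic to a face of $\mathrm O(T)$.*

The following lemma contains all that we need about wild rows.

**Lemma 6.** *If row $t$ is wild, there is $k\in K_t\cap[n-1]$ such that $\{k-1,k+1\}\not\subseteq K_t$. It can be chosen such that $2\in K_t$ if $k=1$, and $n-2\in K_t$ if $k=n-1$.*

*Proof.* The set $K_t$ contains a number between $2$ and $n-2$. Let $\{\alpha,\dots,\beta\}$ be the maximal interval in $K_t$ containing this number. Since the row is not free, $\alpha\ge1$ or $\beta\le n-1$. Take $k=\alpha$ in the first case and $k=\beta$ otherwise. □

In the situation of Theorem 5, at least $n^{c-1}$ wild rows share the same value $k$. We call them *core rows*. Complementing all entries replaces $k$ by $n-k$ and preserves both classes of representatives. Thus, in the proof of Theorem 5 we may assume that $1\le k\le n/2$ and that each core row $t$ satisfies

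$$k\in K_t,\qquad \{k-1,k+1\}\not\subseteq K_t, \tag{1}$$

$$k':=\max\{k,2\}\in K_t. \tag{2}$$

The constructions below use a number of core rows that is bounded by a fixed polynomial in $n$. This determines $c$.

## 3. Free and Thin Rows

A *block* after $t$ rows is a maximal interval of columns that agree in the first $t$ rows. The columns of a matrix are lexicographically non-increasing if and only if, for each $t$, row $t+1$ is non-increasing on every block after $t$ rows.

*Proof of Theorem 4.* Let $1,\dots,m_0$ be the thin rows. We set up a dynamic program with subproblems $(t,I)$, where $I\subseteq[n]$ is an interval. It starts at $(0,[n])$ and ends when $t=m$.

For $t<m_0$, subproblem $(t,I)$ means that $I$ is a block after $t$ rows and that all other blocks are singletons. A decision selects one of the at most $2n+2$ feasible rows that are non-increasing on $I$. Such a row either keeps $I$ or splits off its first or last column. Hence, it leads to a subproblem $(t+1,I')$. If $t+1=m_0$, it also leads to the subproblems $(m_0,\{j\})$ for all $j\notin I'$.

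For $t\ge m_0$, we follow [9]. Subproblem $(t,I)$ asks to fill the remaining rows on the block $I$ only. A decision selects a non-increasing pattern on $I$ and leads to the subproblems of the one or two resulting blocks. Different blocks are independent because these rows are free.

There are $\mathcal O(mn^3)$ decisions in total, which gives the optimization algorithm. As in Martin et al. [14], introduce a non-negative variable for each decision. For each subproblem with $t<m$, require that the variables of its decisions have the same sum as those of the decisions leading to it, where the latter sum is replaced by $1$ at the start. Project by adding up the entries written by the decisions, weighted by their variables. For each objective, the dual of this linear program is the recursion of the dynamic program. Thus, its optimal value is the maximum over $T$, and the projection is $\mathrm O(T)$. □

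**Remark 7.** For arbitrary sets $K_t$, one can use the entire partition into blocks as a state. The lexicographic orbitope is then a projection of a path polytope with at most $m4^n$ arcs.

## 4. Twin Systems

In this section, we consider pairs of columns that agree outside a set $V$ of rows. The symmetry handling constraints decide which of the two columns comes first. We show that this suffices to model stable sets, no matter how the decision is made. Throughout the section, we only assume that the rows in $V$ satisfy (1).

**Definition 8.** A *twin system* on $V$ consists of a set $A$ of *twins* and, for each $a\in A$, a total order $\succ_a$ on the subsets of $V$, a family $\mathcal F_a$ of subsets of $V$, and a set $N_a\subseteq V$ such that

$$\{i\}\in\mathcal F_a\quad\text{and}\quad\{i\}\succ_a\varnothing\qquad\text{for all } i\in N_a.$$

A pair $(S,S')$ is *admissible* for $a$ if $S,S'\in\mathcal F_a$ and $S\succeq_a S'$. The system is *$R$-rich* if any seven of the sets $N_a$ have at least $R$ common elements.

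We regard $S$ and $S'$ as the two columns of twin $a$, restricted to $V$. A *pattern* selects some twins as *used* and declares each of their entries to be $0$, $1$, or variable. A row is *active* if one of its entries is not declared to be $0$. A *solution* assigns binary values to the variable entries such that all used twins are admissible and

$$k-1+d_t\in K_t\qquad\text{for each active row } t, \tag{3}$$

where $d_t$ is the number of ones that the used twins have in row $t$. The remaining $k-1$ ones will be supplied by other columns.

The first step is to make a single twin copy a binary value. This is in the spirit of the fanout gadgets of Feder [4].

**Lemma 9.** *Let $a$ be a twin, and let four rows of $N_a$ be given. One can declare three or four entries of $a$, lying in distinct given rows, to be variable and all other entries to be $0$ such that the following holds. The convex hull of the admissible pairs has a face with exactly two vertices, and on these the variable entries, suitably numbered, are*

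$$(z,z,z),\qquad(z,z,1-z),\qquad\text{or}\qquad(z,z,1-z,1-z),\qquad z\in\{0,1\}.$$

*Proof.* We omit the index $a$ and name the rows such that $\{1\}\succ\{2\}\succ\{3\}\succ\{4\}\succ\varnothing$. Let $U:=\{2,4\}$, and let $x_i$ denote the variable entry in row $i$.

*Case 1: $\varnothing\notin\mathcal F$.* Allow $S\subseteq\{1,3\}$ and $S'\subseteq U$. The inequalities $x_1+x_3\ge1$ and $x_2+x_4\ge1$ are valid. On the face where both are tight, $x_2+x_3\le1$ is valid, because $(\{3\},\{2\})$ is not admissible. Making it tight leaves $(\{1\},\{2\})$ and $(\{3\},\{4\})$.

In the remaining cases, $\varnothing\in\mathcal F$.

*Case 2: $U\notin\mathcal F$ or $U\prec\{3\}$.* Allow $S\subseteq U$ and $S'\subseteq\{3\}$. Then $S'=\{3\}$ forces $S=\{2\}$, so $x_3\le x_2$ and $x_3+x_4\le1$ are valid. Making both tight leaves $(\{2\},\{3\})$ and $(\{4\},\varnothing)$.

*Case 3: $U\in\mathcal F$ and $\{3\}\prec U\prec\{1\}$.* Allow $S\subseteq\{1\}$ and $S'\subseteq U$. Then $S=\varnothing$ forces $S'=\varnothing$, so $x_2\le x_1$ and $x_4\le x_1$ are valid. Making both tight leaves $(\varnothing,\varnothing)$ and $(\{1\},U)$.

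*Case 4: $U\in\mathcal F$ and $U\succ\{1\}$.* Allow $S\subseteq U$ and $S'\subseteq\{1\}$. Then $S'=\{1\}$ forces $S=U$, so $x_1\le x_2$ and $x_1\le x_4$ are valid. Making both tight leaves $(\varnothing,\varnothing)$ and $(U,\{1\})$. □

We call such a twin a *switch*. The rows of its variable entries are its *ports* $1,2,3$ and possibly $4$. The number $z$ is its *value*, and the tuple in Lemma 9 is its *signature*.

**Proposition 10.** *Let $G$ be a graph with $q\ge1$ edges and no isolated nodes. Every $62q$-rich twin system with $25q$ twins has a pattern with at most $62q$ active rows such that the convex hull of its solutions has a face affinely isomorphic to $\operatorname{STAB}(G)$.*

*Proof.* Introduce a binary variable for each node and each edge of $G$. Then $\operatorname{STAB}(G)$ is affinely isomorphic to the convex hull of the binary solutions of

$$y_u+y_v+y_e=1,\qquad e=\{u,v\}\in E(G). \tag{4}$$

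This system contains $3q$ occurrences of variables. Arrange the occurrences of each variable cyclically, and denote the successor and predecessor of an occurrence $o$ by $o^+$ and $o^-$.

*Choosing twins and rows.* For each occurrence $o$, reserve four twins as *candidates* and four twins $w_o^1,\dots,w_o^4$ as *wires*. For each edge $e$, reserve one further wire $w_e$. These are $25q$ twins. Next, choose distinct rows in the following order.

1. For each wire $w$, choose as its *marker* the row $i\in N_w$ for which $\{i\}$ is $\succ_w$-smallest among the rows not chosen so far.
2. For each candidate $a$ of an occurrence $o$ in equation $e$, choose four rows that lie in $N_a$ and in $N_w$ for all $w\in\{w_o^1,w_o^2,w_o^3,w_o^4,w_{o^-}^2,w_e\}$.
3. For each edge $e$, choose a row $r_e$ that lies in $N_{w_o^3}$ for the three occurrences $o$ in equation $e$.

These are $13q+48q+q=62q$ rows, and each has to lie in at most seven of the sets $N_a$. Hence, all choices are possible.

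*The pattern.* Apply Lemma 9 to each candidate. Among the four candidates of $o$, two have the same signature. We use these two as switches $s_o$ and $\bar s_o$ and leave the others unused. If their signature is $(z,z,z)$, let $p_o$ be port 3 of $s_o$ and $\bar p_o$ be port 3 of $\bar s_o$. Otherwise, let $p_o$ be port 3 of $\bar s_o$ and $\bar p_o$ be port 3 of $s_o$.

The second column of a wire is fixed to its marker. Its first column is variable in the rows listed below and $0$ elsewhere.

| wire | rows with a variable entry |
|---|---|
| $w_o^1$ | port 1 of $s_o$ and port 1 of $\bar s_o$ |
| $w_o^2$ | port 2 of $\bar s_o$ and port 2 of $s_{o^+}$ |
| $w_o^3$ | $p_o$ and $r_e$, where $o$ lies in equation $e$ |
| $w_o^4$ | port 4 of $s_o$ and port 4 of $\bar s_o$ (unused if there is no port 4) |
| $w_e$ | $\bar p_o$ for the three occurrences $o$ in equation $e$ |

*The face.* By the choice of the markers, a wire is admissible if its first column contains exactly one 1, and it is not admissible if that column is zero. Thus, its variable entries sum to at least $1$. Each port contains exactly two variable entries and no fixed 1. By (1) and (3), one of the inequalities $d_t\ge1$ and $d_t\le1$ is valid for it. We make all these inequalities tight and restrict each switch to the face from Lemma 9.

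Consider a solution on the resulting face. In each port, the entry of the wire is the complement of the entry of the switch. The wires $w_o^1$ show that $s_o$ and $\bar s_o$ have opposite values, and the wires $w_o^2$ show the same for $\bar s_o$ and $s_{o^+}$. Hence, all switches $s_o$ of a variable have a common value $y$. The switch entry in row $\bar p_o$ is $1-y$, so the entry of $w_e$ in this row is $y$. Therefore, the wires $w_e$ enforce (4). The switch entry in row $p_o$ is $y$, so $w_o^3$ has the entries $1-y$ in row $p_o$ and $y$ in row $r_e$. In particular, all entries are affine functions of the variables of (4).

Conversely, take a binary solution of (4) and define the entries by these functions. Every switch is then in one of its two states, and every used wire has exactly one 1 in its first column. Moreover, $d_t=1$ holds for all ports, all markers of used wires, and all rows $r_e$. Since $k\in K_t$, we obtain a solution on the face. □

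**Example 11.** Let $n=50q+1$. Consider $25q$ free rows followed by a set $V$ of $62q$ partitioning rows, and sort the columns lexicographically in this order of the rows. Fix the $t$-th free row to have its ones exactly in the first $2t$ columns. The pairs of columns $\{2t-1,2t\}$ then form a twin system in which $\mathcal F_a$ contains all sets and $N_a=V$. Apply Proposition 10 with $k=1$, and put the 1 of each inactive row of $V$ into the last column. This shows that the orbitope has $\operatorname{STAB}(G)$ as a face for every graph with $q$ edges and no isolated nodes. As in Section 7, its extension complexity is $2^{\Omega(n/\log n)}$. If the partitioning rows are compared first, Theorem 4 gives a formulation of polynomial size.

## 5. Sorted Representatives

Let $T$ be sorted w.r.t. a total order $\succ$. We know nothing about this order, so changing one entry may move a column to any position. Our aim is to find twins whose relevant variants lie in disjoint intervals of the order, and to enclose each interval between two fixed columns.

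Let $M:=64n^2$ and $Q:=Mn(16M^2n)^7$. Choose disjoint sets $V_1$ and $V_2$ of $Q$ core rows each. For every row $t$, choose $k_t\in K_t$, where $k_t=k$ on $V_1\cup V_2$. Define $b\in\{0,1\}^m$ by $b_t=1$ if and only if $k_t>n/2$.

We start from a feasible matrix with columns $f_1,\dots,f_n$. If $b_t=0$, row $t$ has its ones exactly in the first $k_t$ columns. If $b_t=1$, it has its zeros exactly in the first $n-k_t$ columns. Thus, $f_j=b$ for all $j>n/2$.

Sort the $Q^2$ vectors $b+e_a+e_i$, $(a,i)\in V_1\times V_2$, by $\succ$ and cut the list into $M$ consecutive groups of equal size. The number of the group is the *color* of the vector and of the pair $(a,i)$. A color $h$ is *forbidden* if $h\in\{1,M\}$, or if some $f_j$ lies in the interval of the order spanned by the groups $h-1$, $h$, and $h+1$. At most $3n+2$ colors are forbidden.

**Lemma 12.** *Let $7\le g\le n/8$. After possibly interchanging $V_1$ and $V_2$, there is a set $A\subseteq V_1$ of size $g$ and, for each $a\in A$, a color $h_a$ and a set $N_a\subseteq V_2$ such that*

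1. *the colors $h_a$ are not forbidden and differ pairwise by at least $2$;*
2. *the vectors $b+e_a+e_i$, $i\in N_a$, have color $h_a$, and they are either all greater or all smaller than $b+e_a$;*
3. *any seven of the sets $N_a$ have at least $n$ common elements.*

*Proof.* The lemma follows from two counting arguments, which are given in Appendix A. □

*Proof of Theorem 5 for sorted systems.* Apply Lemma 12 with $g:=75q$. For each of the at most $2g$ colors of the form $h_a\pm1$, select one vector $b+e_{a'}+e_{i'}$ of this color as a *separator*. We can do this such that all rows $a'$ and $i'$ are distinct and lie outside $A$. Indeed, at most $5gQ<Q^2/M$ pairs are excluded at each step.

The *cell* of $a\in A$ is the open interval of $\succ$ between the separators of colors $h_a-1$ and $h_a+1$. The cells are pairwise disjoint. They contain no separator and none of the columns $f_j$.

Let $V$ be the set of rows of $V_2$ that are not used by a separator, and restrict the sets $N_a$ to $V$. For $a\in A$, identify $S\subseteq V$ with the column $b+e_a+\chi(S)$. Let $\mathcal F_a$ consist of the sets whose column lies in the cell of $a$. Let $\succ_a$ be the order induced by $\succ$ or its reverse, whichever puts the singletons of $N_a$ above $\varnothing$. If the order is reversed, the two columns of the twin will be placed in reversed order as well.

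This is a twin system, and it is $186q$-rich because $n-2g\ge186q$. We can thus apply Proposition 10 three times and obtain three patterns with disjoint sets of twins and disjoint sets of active rows.

The separators and the used twins comprise at most $4g\le n/2$ columns. Replace this number of the columns $f_j=b$, $j>n/2$, by them. To restore the row sums, we modify $f_1$ and $f_2$:

- In each active row and in each row $a'$ or $i'$ of a separator, set the entry of $f_1$ to $0$.
- In row $a$ of each used twin $a$, set the entries of $f_1$ and $f_2$ to $0$.

Now an active row has sum $k-1+d_t$, the row of a used twin has sum $k'$, and every other row has sum $k_t$. By (2), feasibility is therefore equivalent to (3).

Since the cells are disjoint, there is one of the three patterns whose cells contain neither of the modified columns $f_1$ and $f_2$. Fix the other two patterns to arbitrary solutions. Their columns then lie in their own cells. Consequently, no fixed column lies in a cell of the remaining pattern. Sort all fixed columns, and insert each remaining twin between its two separators.

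This partially fixed matrix defines a face of $\mathrm O(T)$. A binary completion is sorted if and only if all twins are admissible, and it is feasible if and only if (3) holds. Hence, the vertices of the face are the solutions of the remaining pattern, and the assertion follows from Proposition 10. □

## 6. Linear Representatives

Let $T$ be linear w.r.t. $W$. The position of a column now depends on all other columns through an assignment problem. We fix most rows in such a way that the remaining rows can only affect the order within the twins.

Group the $n$ columns into *classes*, namely $g:=25q$ twins of two columns each and $n-2g$ single columns. Given a set $V$ of rows, a *base* is a filling of the rows outside $V$ that satisfies their constraints and gives equal entries to the two columns of each twin. A *placement* $\pi$ partitions the positions $[n]$ into sets $\pi(\tau)$ with $|\pi(\tau)|=|\tau|$, one for each class $\tau$.

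**Lemma 13.** *Let $r:=n(2n)^7$. There are a set $V$ of $r$ core rows, a base, and a placement $\pi$ with the following property. However the rows in $V$ are filled, some column permutation that maximizes $W$ arranges the classes according to $\pi$.*

*Proof.* We choose the base at random and show that it has an optimal placement with a sufficiently large margin. The details are given in Appendix A. □

*Proof of Theorem 5 for linear systems.* Fix the base from Lemma 13, arranged according to $\pi$. For a twin $a$ with positions $p$ and $p'$, let $\mathcal F_a$ contain all subsets of $V$. Let $\succ_a$ compare sets $S$ by $\sum_{t\in S}(W_{tp}-W_{tp'})$, with ties broken lexicographically. The first column of $a$ is the one at position $p$.

Consider any feasible filling of the rows in $V$. By Lemma 13, a maximizer in its orbit is obtained by swapping the columns of all twins that are not admissible. Since the maximizer is unique, the matrix belongs to $T$ if and only if all twins are admissible.

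Any seven twins partition $V$ into at most $2^7$ parts, according to the sides of $\varnothing$ on which $\{i\}$ lies in their orders. At most $g^7\cdot2^7\cdot62q<r$ rows belong, for some seven twins, to a part with fewer than $62q$ elements. Let $i^\star$ be a row that does not. Define $N_a$ as the set of rows $i$ for which $\{i\}$ and $\{i^\star\}$ lie on the same side of $\varnothing$ w.r.t. $\succ_a$. If this is the lower side, reverse $\succ_a$ and interchange $p$ and $p'$.

We have obtained a $62q$-rich twin system. Take the pattern from Proposition 10, and set the unused twins to $0$ on $V$. On the single columns, fix exactly $k-1$ ones in each active row and exactly $k$ ones in each other row of $V$. These fixings define a face of $\mathrm O(T)$ whose vertices are the solutions of the pattern. The assertion follows from Proposition 10. □

## 7. Extension and Optimization Complexity

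We use two known lower bounds. Göös et al. [6] constructed $\nu$-node graphs of bounded degree whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. Lee et al. [12] showed that there are $\nu$-node graphs for which every semidefinite extended formulation of the stable set polytope has size $2^{\nu^{\Omega(1)}}$.

**Corollary 14.** *If at least $n^c$ rows are wild and $T$ is sorted or linear, then $\mathrm O(T)$ has extension complexity $2^{\Omega(n/\log n)}$. Every semidefinite extended formulation of $\mathrm O(T)$ has size $2^{n^{\Omega(1)}}$.*

*Proof.* Neither measure increases when passing to a face, and deleting an isolated node decreases either measure by at most $2$. Apply Theorem 5 to the graphs from [6] with $\nu=\Theta(n)$ and to those from [12] with $\nu=\Theta(\sqrt n)$. □

By Remark 7, the first exponent is best possible up to the factor $\log n$. Together with Theorem 4, the corollary gives the following dichotomy. Suppose that, for each $n$, a list of permitted sets $K_t$ is given. Then sorted or linear representatives of extension complexity polynomial in $m$ and $n$ exist for all resulting instances if and only if only finitely many of the lists permit a wild row.

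**Corollary 15.** *Under the assumptions of Theorem 5, let $G$ and $K_1,\dots,K_m$ be given. If $T$ is sorted and two columns can be compared in polynomial time, one can compute in polynomial time a linear objective whose optimal vertices in $\mathrm O(T)$ encode maximum stable sets of $G$. If $T$ is linear and a rational matrix $W$ is given, a randomized polynomial time algorithm achieves the same with probability at least $\frac12$.*

*Proof.* As noted in Appendix A, the objects in Lemma 12 can be found in polynomial time, and those in Lemma 13 in polynomial time with success probability at least $\frac12$. All other steps are explicit. The final face arises in three stages: the fixings, the inequalities that are valid after the fixings, and the last inequality from Case 1 of Lemma 9. All of them have coefficients in $\{0,\pm1\}$. Penalize their slacks by three levels of sufficiently large weights, and add $\sum_u y_u$ to the objective, where $u$ runs over the nodes of $G$. □

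For example, optimization over covering orbitopes, and over orbitopes with at most or exactly two ones per row, is NP-hard for every family of column orders that can be evaluated in polynomial time. By the results of Grötschel et al. [7], their separation problems cannot be solved in polynomial time either, unless $\mathrm P=\mathrm{NP}$.

## 8. Conclusion

We have determined which row constraints can be combined compactly with all column symmetries when the representatives are sorted or linear. Unconstrained rows and rows with sums in $\{0,1,n-1,n\}$ can be mixed arbitrarily, provided that the latter are compared first. Every other cardinality constraint leads to superpolynomial extension complexity once it occurs in $n^c$ rows. For such constraints, an efficient method based on these representatives has to work with a relaxation, for instance with the constrained symresacks of [8].

Two cases remain open. The first is that of instances with at least one but fewer than $n^c$ wild rows; we have not tried to optimize $c$. The second is that of representatives that are neither sorted nor linear. There, the arrangement of the columns may depend on the whole matrix in an arbitrary way, and our arguments do not provide a twin system.

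## Appendix A. Missing Proofs

The second half of the following proof is a form of dependent random choice, see Fox and Sudakov [5].

*Proof of Lemma 12.* A *line* is a set $\{a\}\times V_2$ or $V_1\times\{i\}$. It *sees* a color if at least $Q/(8M)$ of its pairs have this color, and it is *poor* if it sees fewer than $4n$ colors.

**Claim 16.** *In one of the two directions, at least $Q/8$ lines are not poor.*

*Proof.* Suppose not. Call a pair *typical* if both lines through it are poor and see its color. In each direction, fewer than $Q^2/8$ pairs lie on a line that is not poor, and at most $Q^2/8$ pairs lie on a line that does not see their color. Hence, more than $Q^2/2$ pairs are typical.

Let $\alpha_h$ and $\beta_h$ be the fractions of the lines in the two directions that are poor and see color $h$. Then $\sum_h\alpha_h\le4n$ and $\sum_h\beta_h\le4n$. By the Cauchy–Schwarz inequality, the fraction of typical pairs is at most

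$$\sum_h\min\Big\{\frac1M,\alpha_h\beta_h\Big\}\le\sum_h\sqrt{\frac{\alpha_h\beta_h}{M}}\le\frac{4n}{\sqrt M}=\frac12,$$

a contradiction. ◊

We may thus assume that the set $I$ of rows $i\in V_2$ whose line $V_1\times\{i\}$ is not poor has at least $Q/8$ elements. The *refined color* of $(a,i)$ consists of its color and the information whether $b+e_a+e_i\succ b+e_a$. A tuple in $V_1^7$ partitions $V_2$ into at most $(2M)^7$ parts according to the seven refined colors. Call the tuple *bad* for $i$ if the part containing $i$ has fewer than $n$ elements. Each tuple is bad for at most $n(2M)^7$ rows. Hence, some $i^\star\in I$ has at most $8n(2M)^7Q^6$ bad tuples.

The line of $i^\star$ sees at least $4n-(3n+2)\ge2g$ colors that are not forbidden. Select $g$ of them that differ pairwise by at least $2$. For each selected color $h$, choose independently and uniformly a row $a\in V_1$ such that $(a,i^\star)$ has color $h$, and set $h_a:=h$. Let $A$ be the set of these rows. Each choice has at least $Q/(8M)$ options. Therefore, the expected number of 7-element subsets of $A$ that are bad for $i^\star$ is at most

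$$n^7\cdot8n(2M)^7Q^6\cdot\Big(\frac{8M}{Q}\Big)^7=\frac8M<1.$$

Fix a choice without bad subsets. Let $N_a$ consist of the rows $i\in V_2$ for which $(a,i)$ and $(a,i^\star)$ have the same refined color. Then all three assertions hold. Since $Q$ is polynomial in $n$, we can find $i^\star$ by enumeration and $A$ by the method of conditional expectations in polynomial time. □

The next proof follows the idea of the isolation lemma of Mulmuley et al. [15]. It uses Erdős' solution [2] of the Littlewood–Offord problem: if $|c_1|,\dots,|c_N|\ge\delta>0$ and $\xi\in\{0,1\}^N$ is uniformly distributed, then $\sum_t\xi_tc_t$ lies in any given half-open interval of length $\delta$ with probability at most $2^{-N}\binom{N}{\lfloor N/2\rfloor}\le1/\sqrt N$.

*Proof of Lemma 13.* Fix two single classes $\sigma_1$ and $\sigma_2$. For two placements $\pi$ and $\pi'$, a class $\tau$, and a row $t$, define

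$$\Delta_\tau(t):=\sum_{p\in\pi(\tau)}W_{tp}-\sum_{p\in\pi'(\tau)}W_{tp},\qquad
\varphi_\tau(t):=\begin{cases}\Delta_\tau(t)-\Delta_{\sigma_1}(t),&\text{if }\tau\text{ is single},\\ \Delta_\tau(t)-\Delta_{\sigma_1}(t)-\Delta_{\sigma_2}(t),&\text{if }\tau\text{ is a twin}.\end{cases}$$

Let $\mu(t):=\max_\tau|\varphi_\tau(t)|$. The difference $\Delta_\tau-|\tau|\Delta_{\sigma_1}$ equals $\varphi_\tau$ for a single class and $\varphi_\tau+\varphi_{\sigma_2}$ for a twin. Its absolute value is thus at most $|\tau|\mu$. Summing over all classes and using $\sum_\tau\Delta_\tau=0$ gives $|\Delta_{\sigma_1}|\le\mu$. Consequently,

$$|\Delta_\tau(t)|\le4\mu(t)\qquad\text{for all classes }\tau. \tag{5}$$

A *situation* $\omega$ of $(\pi,\pi')$ consists of a class $\tau\ne\sigma_1$ together with the positions of $\tau$, $\sigma_1$, and $\sigma_2$ under $\pi$ and under $\pi'$. It determines the function $\varphi_\tau$, which we also denote by $\varphi_\omega$. Over all pairs of placements, there are at most $n^9$ situations.

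*The base.* Let $N:=(16n^{10}r)^2$. For each situation $\omega$ in turn, reserve the $N$ core rows with the largest values $|\varphi_\omega(t)|$ among those not yet reserved. Let $V$ consist of $r$ of the remaining core rows, and let $\delta_\omega:=\max_{t\in V}|\varphi_\omega(t)|$. All rows reserved for $\omega$ satisfy $|\varphi_\omega(t)|\ge\delta_\omega$.

Consider a row that is reserved for a situation with class $\tau$. Put $k'-|\tau|$ ones on fixed single classes other than $\tau$, $\sigma_1$, and $\sigma_2$, which is possible since $n-2g-3\ge k'$. The other $|\tau|$ ones are placed by an independent fair coin $\xi_t$. If $\xi_t=1$, they go to $\tau$. If $\xi_t=0$, they go to $\sigma_1$ when $\tau$ is single, and to $\sigma_1$ and $\sigma_2$ when $\tau$ is a twin. The row has sum $k'\in K_t$ in either case. Fill all further rows outside $V$ in a fixed way, with a permitted sum and with equal entries on each twin. Every sum can be attained like this because single classes exist.

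*The margin.* Let $\operatorname{val}(\pi)$ be the value of $W$ on the base arranged according to $\pi$. For a situation $\omega$, let $v_\omega$ and $v'_\omega$ be the largest values of placements that agree with its first and its second list of positions, respectively.

The coins of $\omega$ only affect the classes whose positions are prescribed by $\omega$. Once all other coins are fixed, $v_\omega-v'_\omega$ is therefore a constant plus $\sum_t\xi_t\varphi_\omega(t)$, where $t$ runs over the rows reserved for $\omega$. By Erdős' bound, the inequality

$$|v_\omega-v'_\omega|\ge4nr\,\delta_\omega \tag{6}$$

fails with probability at most $8nr/\sqrt N=1/(2n^9)$. If $\delta_\omega=0$, it cannot fail. Hence, with probability at least $\frac12$, Inequality (6) holds for all situations. Fix such a base, and let $\pi$ maximize $\operatorname{val}$. This placement can be computed by solving an assignment problem.

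*Stability.* Fill the rows in $V$ arbitrarily, and consider an arrangement of the columns with placement $\tilde\pi\ne\pi$. For each position at which the two placements have different classes, draw an arc from its class under $\pi$ to its class under $\tilde\pi$. In the resulting digraph, every class has equal in- and outdegree, so there is a simple directed cycle. Let $P$ be the set of positions of its arcs. Let $\pi'$ be the placement that agrees with $\tilde\pi$ on $P$ and with $\pi$ elsewhere.

Each class $\tau$ on the cycle has exactly one position $p_\tau\in P$ under $\pi$ and exactly one position $p'_\tau\in P$ under $\tilde\pi$. For all these classes, move the column at $p'_\tau$ to $p_\tau$. The value of the base then increases by $\operatorname{val}(\pi)-\operatorname{val}(\pi')$.

Among the situations of $(\pi,\pi')$, let $\omega$ have the largest $\delta_\omega$. We have $W_{tp_\tau}-W_{tp'_\tau}=\Delta_\tau(t)$ for each class $\tau$ on the cycle. By (5), the value of the rows in $V$ thus decreases by at most $4nr\,\delta_\omega$. On the other hand, $\operatorname{val}(\pi)=v_\omega\ge v'_\omega\ge\operatorname{val}(\pi')$, so (6) gives $\operatorname{val}(\pi)-\operatorname{val}(\pi')\ge4nr\,\delta_\omega$.

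The new arrangement is therefore at least as good as the old one, and it agrees with $\pi$ at more positions. Starting from a maximizer and repeating this step, we arrive at a maximizer with placement $\pi$. □
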